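# A Proof of the Average-to-Worst-Case Theorem for Invariance Testing from Left Invariance Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Soleymani, Tahmasebi, Jaillet and Jegelka (2026) base a general test of invariance on one theorem: the largest displacement of a distribution under a compact group is at most twice its Haar-average displacement, even for asymmetric discrepancies. Their proof is short, but it quotes the fact that $g\mapsto g^{-1}h$ preserves left Haar measure. We show that this fact carries the content of the theorem, in the sense that for metrizable groups it is a special case of it. We prove the theorem at full strength without this fact, in equally few lines, by averaging over the identity $h=(hk^{-1}g)(g^{-1}k)$. The only inputs are left invariance, which defines Haar measure, and Tonelli's theorem. The same device gives the half-probability certificate, the finite-sample test, and the powered and cross-orbit comparisons, in some cases with weaker hypotheses or better constants.

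## 1. Introduction

Symmetry assumptions are common in the sciences and in machine learning, and one would like to check them against data before relying on them. Soleymani et al. (2026) pose this task as follows.

**Input.** Independent samples from an unknown distribution $\mu$, a compact group $G$ acting on the sample space, a discrepancy $D$, and a separation $\epsilon>0$.
**Output.** A decision between

$$
\mathrm H_0:\ g\mu=\mu\ \text{ for all } g\in G,
\qquad
\mathrm H_1:\ \sup_{g\in G}D(\mu,g\mu)\ge\epsilon .
$$

The supremum ranges over a group that may be very large or infinite. Their main theorem replaces it by an average, which can be estimated by sampling.

**Theorem 1.1** (Informal version of Theorem 3.1)**.** *If $D$ is $G$-invariant and obeys the triangle inequality, then*

$$
\mathbb E_g[D(\mu,g\mu)]\le\sup_{g\in G}D(\mu,g\mu)\le 2\,\mathbb E_g[D(\mu,g\mu)],
$$

*where $g$ follows the left Haar measure. Symmetry of $D$ is not required.*

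The shortest proofs we know average the inequality

$$
D(\mu,h\mu)\le D(\mu,g\mu)+D(g\mu,h\mu)
$$

over $g$. The obstacle is the last term, where the random element sits in the wrong argument. If $D$ is symmetric, one swaps the arguments, as Herman & Pakianathan (2015) do for homogeneous metric spaces. For general $D$, Soleymani et al. (2026) rewrite the term as $D(\mu,g^{-1}h\mu)$ and quote a theorem about compact groups:

$$
\text{the map } g\mapsto g^{-1}h \text{ preserves left Haar measure for every } h\in G. \tag{H}
$$

Fact (H) says that left Haar measure is also right-invariant and inversion-invariant. It is standard, but it needs its own proof, and it fails for general locally compact groups.

Our proof removes this step by choosing the intermediate point differently.

**General recipe.** Draw $g,k$ independently from the left Haar measure and write

$$
h=(hk^{-1}\cdot g)\,(g^{-1}\cdot k).
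$$

For fixed $k$, the first factor is a left translate of $g$. For fixed $g$, the second is a left translate of $k$. Left invariance therefore evaluates both averages.

The simplification lies in what the proof depends on. If (H) is granted for free, the earlier proof takes a few lines, as ours does. Starting from the definition of Haar measure, the earlier route consists of a proof of (H) followed by an averaging argument, while ours consists of the averaging argument alone. Proposition 3.2 shows that (H) is a substantive part of the earlier route, since the theorem implies it.

## 2. Background

Let $\mathcal X$ be a complete metric space and $\mathcal P(\mathcal X)$ its set of Borel probability measures. A compact (Hausdorff) group $G$ acts continuously on $\mathcal X$, and $g\mu$ is the pushforward of $\mu$ by $g$. A function $D:\mathcal P(\mathcal X)\times\mathcal P(\mathcal X)\to\mathbb R_{\ge0}$ is *$G$-invariant* if $D(g\eta,g\xi)=D(\eta,\xi)$ for all $g,\eta,\xi$.

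The normalized left Haar measure $\alpha$ is, by definition, a Radon probability measure on $G$ such that

$$
\int \varphi(ag)\,d\alpha(g)=\int\varphi(g)\,d\alpha(g) \tag{L}
$$

for all $a\in G$ and all Borel $\varphi:G\to[0,\infty]$.

The one external result we use is Tonelli's theorem: the integral of a Borel function $G\times G\to[0,\infty]$ against the Radon product of $\alpha$ with itself equals each of its two iterated integrals (Folland, 1999, §7.4). For metrizable $G$, this is the ordinary Tonelli theorem. "Independent $g,k\sim\alpha$" refers to this product measure.

As in the original statements, functions such as $g\mapsto D(\mu,g\mu)$ are understood to be measurable whenever we average them. If such a function is measurable only for the completion of $\alpha$, replace it on the right side of our inequalities by a Borel majorant that agrees with it almost everywhere. We do not assume that $D$ is continuous.

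## 3. Main Results

We begin with the main theorem and its complete proof.

**Theorem 3.1** (Average-to-worst-case comparison; Soleymani et al., 2026, Theorem 3.2)**.** *Let $D:\mathcal P(\mathcal X)\times\mathcal P(\mathcal X)\to\mathbb R_{\ge0}$ be $G$-invariant, and suppose that*

$$
D(\eta,\xi)\le D(\eta,\zeta)+D(\zeta,\xi)\qquad\text{for all }\eta,\zeta,\xi\in\mathcal P(\mathcal X).
$$

*Then every $\mu\in\mathcal P(\mathcal X)$ satisfies*

$$
\mathbb E_{g\sim\alpha}[D(\mu,g\mu)]\le\sup_{g\in G}D(\mu,g\mu)\le2\,\mathbb E_{g\sim\alpha}[D(\mu,g\mu)].
$$

*Proof.* The left inequality holds because $\alpha$ is a probability measure. Put $\Delta(g)=D(\mu,g\mu)$. Then $\Delta(ab)\le D(\mu,a\mu)+D(a\mu,ab\mu)=\Delta(a)+\Delta(b)$, so for all $h,g,k\in G$,

$$
\Delta(h)\le\Delta(hk^{-1}g)+\Delta(g^{-1}k). \tag{1}
$$

Average over independent $g,k\sim\alpha$, integrating the first term over $g$ first and the second over $k$ first. By (L), both inner integrals equal $\int\Delta\,d\alpha$. Hence $\Delta(h)\le2\int\Delta\,d\alpha$ for every $h$. □

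Nothing in the rest of the paper is needed for this proof. We keep the notation $\Delta$ and write $M=\sup_{h\in G}\Delta(h)$.

The next result makes precise the role of (H) in the earlier proof.

**Proposition 3.2** (The theorem contains inversion invariance)**.** *Let $G$ be an infinite compact metrizable group and let $S\subseteq G$ be Borel. There is an instance of Theorem 3.1 for the group $G\times\mathbb Z/2\mathbb Z$, with $D$ vanishing exactly on the diagonal, whose upper bound is equivalent to*

$$
\alpha(S^{-1})\le\alpha(S).
$$

The construction is in Section B.1. Applying it to $S$ and $S^{-1}$ gives inversion invariance. Then (H) follows, because $g^{-1}h=(h^{-1}g)^{-1}$. Thus, over the class of compact metrizable groups, Theorem 3.1 and (H) follow from each other by elementary manipulations.

*Remark 3.3.* Translation invariance of an average is not enough without a further property, such as the interchange of integrals. On $\mathbb Z$, the function $\mathbf 1\{n<0\}$ is subadditive and has supremum $1$. A Banach limit as $n\to+\infty$ is a positive, normalized, translation-invariant linear functional, and it assigns this function the value $0$.

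**Corollary 3.4** (Non-uniform sampling; Soleymani et al., 2026, Corollary 3.4)**.** *In Theorem 3.1, let $\beta$ be a probability measure on $G$ with $\alpha\ll\beta$ and $d\alpha/d\beta\le B$. Then $\mathbb E_\beta\Delta\le M\le2B\,\mathbb E_\beta\Delta$.*

This follows from $\mathbb E_\alpha\Delta\le B\,\mathbb E_\beta\Delta$.

For the remaining results, apply the averaging step in the proof of Theorem 3.1 to indicator functions. It shows that, for fixed $h$ and independent $g,k\sim\alpha$,

$$
u=hk^{-1}g\ \text{ and }\ v=g^{-1}k\ \text{ each have law }\alpha,\quad\text{and}\quad uv=h. \tag{2}
$$

### 3.1. Half-Probability Certificate

Using a union bound in (1), in place of an expectation, controls the median of $\Delta$.

**Theorem 3.5** (Random witness)**.** *Under the hypotheses of Theorem 3.1,*

$$
\mathbb P_{g\sim\alpha}\big(D(\mu,g\mu)\ge M/2\big)\ge1/2 .
$$

The proof is in Section B.2. Soleymani et al. (2026, Theorem 3.5) state this for pseudometrics, and their proof selects a maximizer of $\Delta$. Neither symmetry nor a maximizer is needed.

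### 3.2. Finite-Sample Randomized Testing

Let $\widehat\mu$ be the empirical measure, and draw $g_1,\dots,g_m\sim\alpha$ independently of each other and of the sample. Fix $\tau\in(0,\epsilon/2)$ and reject $\mathrm H_0$ when

$$
T:=\max_{1\le j\le m}D(\widehat\mu,g_j\widehat\mu)>\tau .
$$

**Proposition 3.6** (Error bounds)**.** *Let $D$ be a $G$-invariant pseudometric and put $r=D(\widehat\mu,\mu)$. Then*

$$
\begin{aligned}
\mathbb P(\text{reject})&\le\mathbb P(r>\tau/2)&&\text{under }\mathrm H_0,\\
\mathbb P(\text{fail to reject})&\le\mathbb P(r\ge\epsilon/2-\tau)+2^{-m}&&\text{under }\mathrm H_1.
\end{aligned}
$$

*Proof.* The triangle inequality and invariance give $|D(\widehat\mu,g\widehat\mu)-D(\mu,g\mu)|\le2r$ for all $g$. Under $\mathrm H_0$ this yields $T\le2r$, which proves the first bound.

Under $\mathrm H_1$ it yields $\sup_gD(\widehat\mu,g\widehat\mu)\ge\epsilon-2r$. Condition on the sample and apply Theorem 3.5 to $\widehat\mu$. With conditional probability at least $1-2^{-m}$ we have $T\ge\epsilon/2-r$, which exceeds $\tau$ when $r<\epsilon/2-\tau$. □

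The choice $\tau=\epsilon/4$ implies Proposition 3.6 of Soleymani et al. (2026), which asks for accuracy $r\le\epsilon/16$. With $\tau=\epsilon/3$, accuracy $r<\epsilon/6$ suffices.

### 3.3. Beyond the Triangle Inequality

Since (2) does not involve $D$, it applies equally to relaxed discrepancies.

**Proposition 3.7** (Powered comparison)**.** *Let $D$ be $G$-invariant. Suppose that, for some $p>0$ and $B\ge1$,*

$$
D(\eta,\xi)^p\le B\big(D(\eta,\zeta)^p+D(\zeta,\xi)^p\big)\qquad\text{for all }\eta,\zeta,\xi .
$$

*Then*

$$
(\mathbb E_\alpha\Delta^p)^{1/p}\le M\le(2B)^{1/p}(\mathbb E_\alpha\Delta^p)^{1/p}.
$$

*If $p\ge1$, then also $\mathbb E_\alpha\Delta\le M\le2B^{1/p}\,\mathbb E_\alpha\Delta$.*

The proof is in Section B.3. Soleymani et al. (2026, Proposition 3.7) have $2B$ in place of $2B^{1/p}$. Their proof uses a Wasserstein distance on $\mathcal P(\mathcal P(\mathcal X))$ and invokes symmetry. Ours needs neither.

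### 3.4. Comparing Two Orbits

A path with three steps handles two different distributions.

**Proposition 3.8** (Cross-orbit comparison; Soleymani et al., 2026, Proposition 3.8)**.** *If $D$ is a $G$-invariant pseudometric, then all $\mu,\nu\in\mathcal P(\mathcal X)$ satisfy*

$$
\mathbb E_{g\sim\alpha}D(\mu,g\nu)\le\sup_{h\in G}D(\mu,h\nu)\le3\,\mathbb E_{g\sim\alpha}D(\mu,g\nu).
$$

The proof, in Section B.4, again averages a single inequality.

## 4. Conclusion

The average-to-worst-case theorem, including its asymmetric case, follows from the identity $h=(hk^{-1}g)(g^{-1}k)$, left invariance, and one interchange of integrals. The proof does not use right invariance, inversion invariance or uniqueness of Haar measure. The certificate, the test and the further comparisons above need no additional facts about $\alpha$.

## A. Related Work

The closest work is Soleymani et al. (2026), which develops an earlier study of kernel tests (Soleymani et al., 2025). Theorem 3.1, the test, and the original forms of Corollary 3.4, Theorem 3.5 and Propositions 3.6–3.8 are due to those authors. So are the subadditivity of $\Delta$, the union bound behind Theorem 3.5, and the stability estimate in Proposition 3.6, as used in this setting. Given (H), the refinements in Sections 3.1–3.3 could also be derived from their factorization $h=g\,(g^{-1}h)$.

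**Mean distance and diameter.** For symmetric distances the factor-two inequality is older. Herman & Pakianathan (2015) prove it for homogeneous compact metric spaces by averaging the triangle inequality, answering a question of Kaplan on vertex-transitive graphs. They credit Newman & Rabinovich (2009) with a related bound for squared distances. Merino & Subercaseaux (2025) give an elementary account for graphs and use it to bound a diameter by sampling. These two proofs of the factor-two inequality avoid (H), but they use symmetry and so do not give Theorem 3.1. For finite groups, (H) just says that a bijection preserves counting measure. Our saving therefore concerns the theorem in its stated generality, with asymmetric discrepancies and arbitrary compact groups.

**Haar measure.** Integrating over two copies of a group in both orders is the classical way to establish uniqueness and related properties of Haar measure; see Halmos (1950, §§59–60). It also gives a quick proof of (H), since $g^{-1}k$ and its inverse $k^{-1}g$ both have law $\alpha$. We borrow that technique. Our contribution is the factorization in (1), which lets one double integral prove the theorem directly, together with the converse in Proposition 3.2.

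## B. Proofs of the Remaining Results

### B.1. Proof of Proposition 3.2

Let $e$ be the identity of $G$. Put $K=G\times\mathbb Z/2\mathbb Z$, with left Haar measure the product of $\alpha$ and the uniform measure. Define $f:K\to[0,6]$ by

$$
f(e,0)=0,\qquad f(e,1)=6,\qquad f(g,s)=3+\mathbf 1_S(g)-\mathbf 1_S(g^{-1})\quad(g\ne e).
$$

We claim that $f(xy)\le f(x)+f(y)$ for all $x=(a,s)$ and $y=(b,t)$. This is clear if $x$ or $y$ is the identity of $K$. Otherwise $f(x),f(y)\ge2$, and there are two cases.

- If $ab\ne e$, then $f(xy)\le4\le f(x)+f(y)$.
- If $ab=e$, then $f(x)+f(y)$ equals $6$ when $a\neq e$ and $12$ when $a=e$, while $f(xy)\le6$.

Let $K$ act by left translation on $\mathcal X=K$, equipped with any compatible metric. This space is compact, hence complete. Set $D(\delta_x,\delta_y)=f(x^{-1}y)$, and set $D(\eta,\xi)=6\cdot\mathbf 1\{\eta\ne\xi\}$ when $\eta$ and $\xi$ are not both Dirac masses. Then $D$ is $K$-invariant and vanishes exactly on the diagonal.

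We check that $D(\eta,\xi)\le D(\eta,\zeta)+D(\zeta,\xi)$. This is trivial if $\zeta\in\{\eta,\xi\}$. If all three measures are Dirac masses, it is the subadditivity of $f$. In every other case, one term on the right equals $6$, the largest value of $D$.

Take $\mu=\delta_{(e,0)}$, so that $D(\mu,x\mu)=f(x)$. By (L), all points of the infinite group $G$ have equal mass, so $\alpha(\{e\})=0$. The upper bound of Theorem 3.1 therefore reads

$$
6\le2\big(3+\alpha(S)-\alpha(S^{-1})\big),
$$

which is equivalent to $\alpha(S^{-1})\le\alpha(S)$. □

### B.2. Proof of Theorem 3.5

Fix $h$ and take $u,v$ as in (2). By (1), at least one of $\Delta(u),\Delta(v)$ is at least $\Delta(h)/2$. Both $u$ and $v$ have law $\alpha$, so a union bound gives $\alpha\{\Delta\ge\Delta(h)/2\}\ge1/2$.

Choose $h_n$ such that $\Delta(h_n)$ is nondecreasing and tends to $M$. The sets $\{\Delta\ge\Delta(h_n)/2\}$ decrease to $\{\Delta\ge M/2\}$, which therefore has measure at least $1/2$. □

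### B.3. Proof of Proposition 3.7

The lower bounds follow from $\Delta\le M$. Fix $h$ and take $u,v$ as in (2). The hypothesis with intermediate point $u\mu$, together with $D(u\mu,h\mu)=\Delta(v)$, gives

$$
\Delta(h)^p\le B\big(\Delta(u)^p+\Delta(v)^p\big).
$$

Taking expectations yields $\Delta(h)^p\le2B\,\mathbb E_\alpha\Delta^p$. If $p\ge1$, the display also implies $\Delta(h)\le B^{1/p}(\Delta(u)+\Delta(v))$, and hence $\Delta(h)\le2B^{1/p}\,\mathbb E_\alpha\Delta$. Now take the supremum over $h$. □

### B.4. Proof of Proposition 3.8

Put $\varphi(g)=D(\mu,g\nu)$. The lower bound follows from $\varphi\le\sup\varphi$. For all $h,g,k\in G$, the triangle inequality, symmetry and invariance give

$$
\begin{aligned}
\varphi(h)&\le D(\mu,g\nu)+D(g\nu,hk^{-1}\mu)+D(hk^{-1}\mu,h\nu)\\
&=\varphi(g)+\varphi(kh^{-1}g)+\varphi(k).
\end{aligned}
$$

Integrate over $g$ using (L), and then over $k$. This gives $\varphi(h)\le3\int\varphi\,d\alpha$ for every $h$. □
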